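# Tight Statewise Error Bounds for the Optimal Federated Policy with Environment Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov Decision Process (MDP) has a policy that is optimal from every state. In federated reinforcement learning with heterogeneous environments, the policy that maximizes the average return need not have this property. For this reason, the known error bound of Federated Approximate Policy Iteration (FAPI) is stated against a surrogate target. This paper determines how much the optimal federated policy can lose at a single state. For effective horizon $H$, transition kernels within distance $\kappa$ of their mean, and a state of initial probability $p\le 1/2$, the worst-case loss is

$$\Theta\Big(\min\Big\{H,\ \kappa H^3,\ \kappa H^2\ln\big(1+\kappa H/p\big)\Big\}\Big).$$

Two clients and two actions attain this rate. We also find the leading constant in two asymptotic regimes and give matching bounds for general distributions of client heterogeneity. If only the average heterogeneity is bounded, the logarithm must be replaced by a factor of order $1/p$, and the surrogate target cannot be removed. Selecting clients close to the mean environment restores the logarithm.

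## 1 Introduction

Federated Reinforcement Learning (FRL) trains one policy for several clients whose environments may differ. The usual objective averages the return over the clients and over an initial state distribution (Jin et al., 2022). With one environment, the choice of a full-support initial distribution is immaterial, because a maximizer is optimal from every state. With several environments, a maximizer may give up value at rare initial states to gain value elsewhere.

This phenomenon is understood qualitatively. Singh et al. (1994) observed it for memoryless policies under partial observability, and Jin et al. (2022) showed that the optimal FRL policy depends on the initial distribution. Labbi et al. (2026) showed that the optimal policy may have to be stochastic. A recent preprint studies the existence of uniformly optimal policies under model uncertainty (arXiv:2612.31397). For multi-model MDPs, Steimle et al. (2021) proved that optimization is NP-hard, and Su and Petrik (2023) gave an algorithm that finds local maxima. We know of no tight estimate of the loss at an individual state.

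The need for such an estimate arises in the work of Xie and Song (2023). They analyze FAPI through the imaginary MDP, whose kernel is the mean of the clients' kernels. They can compare the imaginary optimum with the federated optimum only at states where the latter is better, and their Appendix D.1 identifies the other states as an obstacle. Their main theorem therefore measures the distance to the statewise maximum of two value functions. For the missing states, existing estimates and Markov's inequality give a bound inversely proportional to the initial probability. This resembles the distribution mismatch factor of Kakade and Langford (2002).

Our upper bounds use three existing ideas. The first is perturbation of value functions, to first order (Kearns and Singh, 2002) and second order (Mannor et al., 2007). The second is the representation of a potential as an expected running maximum. It is related to Whittle's (1980) construction of the Gittins index and was developed by Bank and El Karoui (2004), El Karoui and Föllmer (2005), and Föllmer and Knispel (2007). The third is the argument of John and Nirenberg (1961), in the rearrangement form of Bennett et al. (1981). We prove the versions we need. The new step turns the stopping sets of the representation into stationary policies against which federated optimality can be tested.

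**Contributions.** We construct federated systems whose optimal policy accumulates losses along a chain of states, and we prove that no system is worse by more than a universal factor. The worst-case loss at a state of initial probability $p\le1/2$ is as follows.

| Constraint on the clients | Order of the worst-case loss | Results |
|---|---|---|
| Largest distance to the mean is at most $\kappa$ | $\min\{H,\kappa H^3,\kappa H^2\ln(1+\kappa H/p)\}$ | Theorems 5 and 9 |
| Average distance to the mean is at most $\kappa$ | $\min\{H,\kappa H^2/p\}$ | Corollary 10 |
| General profile (Definition 1), with $p\ge e^{-H}$ | $H\min\{1,\Phi(p)\}$ | Theorems 4 and 8 |

These results give the cost of stating the FAPI bound against the true federated optimum. They also yield a provable benefit of client selection and a separation between local and global maximizers.

## 2 Background

Section 2.1 states the optimization problem, Section 2.2 recalls the imaginary MDP, and Section 2.3 defines the quantities we study.

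### 2.1 Federated Reinforcement Learning

There are $N$ clients with positive weights $q_n$ summing to one. They share finite state and action sets $\mathcal S$ and $\mathcal A$, a reward $\mathcal R(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\mu$ of full support. Client $n$ has transition kernel $P_n$. Write $H=1/(1-\gamma)$.

Policies are stationary and may be stochastic. Let $V_n^\pi$ be the discounted value of $\pi$ for client $n$, and set

$$\bar V^\pi=\sum_n q_nV_n^\pi,\qquad \eta(\pi)=\sum_s\mu(s)\bar V^\pi(s).$$

The symbol $\pi^*$ denotes any maximizer of $\eta$. A policy $\pi$ is $\varepsilon$-optimal if $\eta(\pi)\ge\eta(\pi^*)-\varepsilon$.

### 2.2 Imaginary MDP

The imaginary MDP has kernel $\bar P=\sum_nq_nP_n$, values $V_I^\pi$, and an optimal policy $\pi_I^*$. We use the sup-norm for functions and

$$\|P-P'\|=\max_{s,a}\sum_{s'}|P(s'|s,a)-P'(s'|s,a)|$$

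for kernels. Put $\kappa_{m,n}=\|P_m-P_n\|$, $\kappa_{n,I}=\|P_n-\bar P\|$, and

$$\kappa_1=\sum_nq_n\kappa_{n,I},\qquad \kappa_2=\sum_{m,n}q_mq_n\kappa_{m,n},\qquad \kappa_\infty=\max_n\kappa_{n,I}.$$

The first two are the measures of Xie and Song (2023), and $\kappa_1\le\kappa_2$.

### 2.3 The Target of FAPI

With exact computation and full participation, the main theorem of Xie and Song (2023) states that the FAPI iterates satisfy

$$\limsup_{t\to\infty}\big|\bar V^{\pi^t}(s)-\bar V_s^{\max}\big|=O(\kappa_2H^4),\qquad \bar V_s^{\max}=\max\{\bar V^{\pi^*}(s),\bar V^{\pi_I^*}(s)\}.\tag{1}$$

Our proofs do not use (1). Define the *statewise loss* and the *gap* by

$$\mathcal L^\pi(s)=\max_{\pi'}\bar V^{\pi'}(s)-\bar V^\pi(s),\qquad \Delta(s)=\bar V^{\pi_I^*}(s)-\bar V^{\pi^*}(s).$$

Then

$$\bar V_s^{\max}-\bar V^{\pi^*}(s)=\Delta(s)_+\le\mathcal L^{\pi^*}(s).\tag{2}$$

We prove upper bounds for $\mathcal L^{\pi^*}$ and lower bounds for $\Delta$, so the tight rates apply to both.

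## 3 Error Bound of the Optimal Federated Policy

The loss depends on how heterogeneity is distributed among the clients.

**Definition 1 (Heterogeneity profile).** The *radius* of client $n$ is

$$\rho_n=\sum_mq_m\min\{1,H\kappa_{m,n}\}.$$

The *profile* is the list $(q_n,\rho_n)_n$. Set $\bar\rho=\sum_nq_n\rho_n$, $\sigma=\sum_nq_n\rho_n^2$, and

$$W(\lambda)=\sum_{n:\rho_n>\lambda}q_n\rho_n,\qquad \Phi(p)=\int_0^1\ln\Big(1+\frac{W(\lambda)}p\Big)\,d\lambda.$$

The function $\Phi$ is nondecreasing in each radius. The triangle inequality gives $\rho_n\ge\bar\rho/2$ for every $n$.

### 3.1 Reference Kernels

For a kernel $P$, a policy $\pi$, and a set $B\subseteq\mathcal S$, define

$$v_P^\pi=V_P^\pi/H,\qquad h_P^{\pi,B}(s)=\mathbb E_{P,\pi,s}[\gamma^{\tau_B}],\qquad \tau_B=\inf\{i\ge0:s_i\in B\},$$

where $\gamma^\infty=0$. Both functions take values in $[0,1]$. We abbreviate the subscript $P_n$ to $n$.

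Call $P_0$ a *reference kernel with errors* $(e_n,\xi)$ if every function $f$ of these two types satisfies

$$\|f_n-f_0\|\le e_n\ \text{ for all }n,\qquad \Big\|\sum_nq_nf_n-f_0\Big\|\le\xi.$$

**Lemma 2.**

(a) The kernel $\bar P$ is a reference kernel with $e_n=H\kappa_{n,I}/2$ and $\xi=\frac12\sum_nq_n(H\kappa_{n,I})^2$.

(b) There is a reference kernel with $e_n=2\rho_n$ and $\xi=9\sigma$.

Appendix A gives the proof.

### 3.2 An Overshoot Inequality

Fix a policy $\pi$. Independently draw a client $n\sim q$, a state $s_0\sim\mu$, and a time $T$ with $\Pr(T\ge i)=\gamma^i$. Run $\pi$ under $P_n$ to obtain $s_0,\dots,s_T$.

**Lemma 3.** Let $\pi$ be $\varepsilon$-optimal, and fix a reference kernel with errors $(e_n,\xi)$. There is a function $\iota:\mathcal S\to[0,1]$ such that

$$Z=\max_{i\le T}\iota(s_i),\qquad \beta_n(t)=\Pr(Z\ge t\mid n),\qquad \beta(t)=\Pr(Z\ge t)$$

satisfy the following for all $s$, $n$, $t\ge0$, and $\ell>0$:

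$$\mathcal L^\pi(s)/H\le\mathbb E[Z\mid s_0=s]+3\xi,\qquad \mathbb EZ\le\varepsilon/H+3\xi,\tag{3}$$

$$\beta_n(t)\le\beta(t)+\rho_n,\tag{4}$$

$$\int_t^{t+\ell}\beta(t')\,dt'\le\frac\varepsilon H+(2+\ell)\sum_nq_ne_n\beta_n(t).\tag{5}$$

Appendix B gives the proof. Inequality (5) says that trajectories reaching level $t$ cannot overshoot it by much on average. Otherwise, changing the policy on $\{\iota\ge t\}$ would improve $\eta$ by more than $\varepsilon$.

### 3.3 Bounding the Statewise Loss

**Theorem 4.** Every $\varepsilon$-optimal policy $\pi$ satisfies, at every state $s$,

$$\mathcal L^\pi(s)\le108\,H\,\Phi(\mu(s))+\frac{\varepsilon}{\mu(s)}.$$

Appendix C gives the proof. When all clients are close to the mean, the loss has an exponential tail.

**Theorem 5.** Let $\kappa>0$ and $\kappa_\infty\le\kappa$. There is a number $D\in[1,3/2]$, depending only on $\kappa H$ and tending to $1$ as $\kappa H\to0$, such that for all $t\ge0$,

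$$\sum_s\mu(s)\Big(\mathcal L^{\pi^*}(s)-\tfrac32\kappa^2H^3-t\Big)_+\le\tfrac32\kappa^2H^3\exp\Big(-\frac{t}{D\kappa H^2}\Big).\tag{6}$$

Moreover, at every state,

$$\mathcal L^{\pi^*}(s)\le\min\Big\{H,\ (1+\kappa)\kappa H^3,\ 6\kappa H^2\ln\Big(1+\frac{\kappa H}{\mu(s)}\Big)\Big\}.\tag{7}$$

Appendix D gives the proof.

**Remark 6.** These bounds need no mixing assumption and do not depend on the numbers of clients or actions. For uniform $\mu$, the optimal federated policy loses at most $6\kappa H^2\ln(1+\kappa H|\mathcal S|)$ at every state. With identical clients, $\Phi=0$, and Theorem 4 reduces to the uniform optimality of $\pi^*$ in a single MDP.

## 4 Matching Lower Bounds

Throughout the lower bounds, $H\ge2$. The letter $c$ denotes a positive universal constant that may change between statements.

### 4.1 The Relay System

The construction is a chain with an exit at every state. Later exits are better on average. However, each chain state receives extra traffic from clients who prefer its own exit, and this traffic grows along the chain. The optimal policy therefore takes every exit, and a trajectory starting at the first state misses all the later gains.

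**Parameters.** Choose an integer $L\ge1$, a number $\theta>0$, and increments $a_0,\dots,a_{L-1}>0$ with $2\theta+\sum_ja_j\le1$. Put $r_j=\theta+\sum_{i<j}a_i$.

Client $n$ has a rate $k_n\in(0,1]$ and signs $z_{n,0},\dots,z_{n,L}\in\{-1,+1\}$. Clients come in *mirror pairs*, whose members have equal weights, equal rates, and opposite signs. Write

$$b(k)=\frac{\gamma Hk}{1+\gamma Hk},\qquad b_n=b(k_n).$$

The number $b(k)$ is the expected discount on leaving a state that is left with probability $k$ per step. Finally, choose *arrival masses* $w_{n,j}\ge0$, for $j<L$, such that

$$\sum_jw_{n,j}\le q_nb_n/8,\qquad w_{n,j}>0\ \Rightarrow\ z_{n,j}=+1.\tag{8}$$

**States and rewards.** There is a hub $o$ with reward $0$. For $0\le j\le L$, there are states $x_j,y_j$ with reward $r_j$ and absorbing states $y_j^\pm$ with rewards $r_j\pm\theta$. We require $\mu(o)\ge1/4$. Unless stated otherwise, $\mu(x_0)=p\le1/2$ and the other non-hub states share mass $p/2$ equally.

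**Transitions.** The actions are *stop* and *go*. They differ only at $x_0,\dots,x_{L-1}$.

- At $x_j$ with $j<L$, stop leads to $y_j$ and go leads to $x_{j+1}$. The state $x_L$ leads to $y_L$.
- At $y_j$, client $n$ moves to $y_j^{z_{n,j}}$ with probability $k_n$ and otherwise stays.
- At $o$, client $n$ leaves with probability $k_n'$ and otherwise stays. On leaving, it enters $x_j$ with probability proportional to $w_{n,j}$. The rate $k'_n$ solves $\mu(o)q_nb(k_n')=\sum_jw_{n,j}$.

Concavity gives $b(k_n/2)\ge b_n/2$, so (8) guarantees a solution $k_n'\le k_n/2$. Define the cumulative masses

$$M_j=\sum_{i\le j}\Big(\mu(x_i)+\sum_nw_{n,i}\Big).$$

**Lemma 7.** In a relay system, $\kappa_{m,n}\le2\max\{k_m,k_n\}$. If all rates equal $k$, then $\kappa_\infty\le k$. Suppose also that, for all $0\le i<l\le L$,

$$\sum_{j=i}^{l-1}M_ja_j<\theta\sum_{j=i}^{l-1}\sum_nw_{n,j}b_n\big(1-\gamma^{l-j}z_{n,l}\big).\tag{9}$$

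Then every maximizer $\pi^*$ stops at each $x_j$ with $j<L$, whereas $\pi_I^*$ goes at each of them, and

$$\Delta(x_0)=H\sum_{j<L}\gamma^{j+1}a_j.\tag{10}$$

Appendix E gives the proof.

### 4.2 Tightness of the Error Bounds

**Theorem 8.** Let $(q_i,d_i)_i$ be a finite list of positive weights summing to one and radii $d_i\in(0,1]$. Suppose $d_i\ge\bar d/2$ for all $i$, where $\bar d=\sum_iq_id_i$, and compute $\Phi$ from this list. For every $p\in[\bar de^{-H},1/2]$, there is a relay system with the following properties.

(a) Its clients form groups of total weights $q_i$, and each client in group $i$ has radius at most $d_i$. Also, $H\kappa_2\le\bar d$.

(b) It has $\mu(x_0)=p$ and $\Delta(x_0)\ge cH\min\{1,\Phi(p)\}$.

Appendix F gives the proof. The profile of every heterogeneous system satisfies the hypothesis on the list. Thus Theorem 4, together with $\mathcal L\le H$, is tight for each profile in this range of $p$.

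Let $G(\kappa,H,p)$ be the supremum of $\mathcal L^{\pi^*}(s)$ over all systems with horizon $H$, $\kappa_\infty\le\kappa$, and $\mu(s)=p$.

**Theorem 9.** Let $0<\kappa\le1$, $H\ge2$, and $0<p\le1/2$.

(a) With universal constants,

$$G(\kappa,H,p)=\Theta\Big(\min\big\{H,\ \kappa H^3,\ \kappa H^2\ln(1+\kappa H/p)\big\}\Big).$$

Two equally weighted clients attain the lower bound. If $1/p$ is an integer at least $16$, then $\mu$ can be uniform.

(b) Put $\Gamma=\ln(\kappa H/p)$. Along any sequence with $H\to\infty$, $\Gamma\to\infty$, and $\kappa H\min\{\Gamma,H\}\to0$,

$$G(\kappa,H,p)=\begin{cases}(1+o(1))\,\kappa H^2\,\Gamma&\text{if }\Gamma/H\to0,\\[2pt](1+o(1))\,\kappa H^3&\text{if }\Gamma/H\to\infty.\end{cases}$$

All these lower bounds hold for $\Delta(s)$.

Appendix G gives the proof.

## 5 Consequences for FAPI and Client Selection

Appendix H proves Corollary 10 and Propositions 12 and 13.

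### 5.1 Removing the Surrogate Target

**Corollary 10.** Every system satisfies $\mathcal L^{\pi^*}(s)\le\min\{H,\kappa_1H^2/\mu(s)\}$. Conversely, for every $\kappa>0$, $H\ge2$, and $p\in(0,1/2]$, there is a relay system with $\kappa_1\le\kappa_2\le\kappa$, $\mu(x_0)=p$, and

$$\Delta(x_0)\ge c\min\{H,\kappa H^2/p\}.$$

**Remark 11.** Consider exact FAPI with federated policy evaluation (Xie and Song, 2023, Algorithm 1). Each client acts greedily with respect to $\bar V^{\pi^t}$, and the server averages the resulting policies. In a relay system, the mirror pairs give

$$\bar V^\pi(x_{j+1})\ge Hr_{j+1}>Hr_j=\bar V^\pi(y_j)$$

for every $\pi$. Every client therefore chooses go, and $\bar V^{\pi^t}=\bar V^{\pi_I^*}$ for all $t\ge1$.

Now fix $H$, take $p=\kappa H$ in Corollary 10, and let $\kappa\to0$. Then $\kappa_1,\kappa_2\to0$, while

$$|\bar V^{\pi^t}(x_0)-\bar V^{\pi^*}(x_0)|\ge cH\qquad\text{for all }t\ge1.$$

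Hence (1) becomes false if $\bar V_s^{\max}$ is replaced by $\bar V^{\pi^*}(s)$, even with an arbitrary function of $H$ in place of $H^4$. By (2), the replacement is valid after adding the bound of Theorem 4 or 5. Theorems 8 and 9 show that these are the best possible bounds on the distance between the two targets.

### 5.2 Effect of Client Selection

Xie and Song recommend selecting clients near the imaginary MDP because doing so reduces their upper bound. The same principle provably improves the worst-case statewise loss.

**Proposition 12.** Let $\mathcal C$ be a nonempty subset of $\{n:\kappa_{n,I}\le2\kappa_1\}$, a set of weight at least $1/2$. Let $\pi_{\mathcal C}$ maximize the objective of the selected clients, with renormalized weights. Its loss for the full population satisfies

$$\mathcal L^{\pi_{\mathcal C}}(s)\le3\kappa_1H^2+24\kappa_1H^2\ln\Big(1+\frac{4\kappa_1H}{\mu(s)}\Big).$$

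On the systems of Remark 11, this bound tends to zero at $x_0$, whereas optimizing for all clients loses $cH$ there. The price is a loss of order at most $\kappa_1H^2$ in $\eta$.

### 5.3 Local Maximizers

The logarithmic bound does not follow from local optimality conditions.

**Proposition 13.** Let $H\ge2$ and $0<\kappa H\le1$. There is a two-client system with $\kappa_\infty\le\kappa$ and $\min_s\mu(s)\ge\kappa/96$ in which a local maximizer of $\eta$ loses at least $c\min\{H,\kappa H^3\}$ at some state. Every global maximizer loses at most $6\kappa H^2\ln(1+96H)$ at every state.

### 5.4 Limitations

The results concern the full class of stationary policies on finite MDPs. Theorem 8 may divide one entry of a profile into several clients, and it does not cover $p<\bar de^{-H}$. Theorem 9 determines the order throughout its parameter range, but the leading constant only in the two stated regimes.

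## 6 Conclusion

We determined how far the optimal federated policy can be from optimal at one state. The worst-case loss grows logarithmically in the inverse initial probability when every client is close to the mean, and linearly when only the average distance is bounded. This gives the worst-case distance between the federated optimum and the surrogate target in the analysis of FAPI. Discarding distant clients changes the linear dependence into a logarithmic one.

## Appendices

Appendices A–D prove the upper bounds, Appendices E–G prove the lower bounds, and Appendix H proves the results of Section 5.

### A Proof of Lemma 2

Each function in question has the form $f_P=(1-\gamma)(I-\gamma U)^{-1}r$, where $U$ is stochastic and $r\in[0,1]^{\mathcal S}$ does not depend on $P$. For $v_P^\pi$, take $U=P^\pi$ and the expected reward of $\pi$. For $h_P^{\pi,B}$, make the states of $B$ absorbing and take $r=\mathbf 1_B$. In both cases, the map $P\mapsto U$ is affine and does not increase distances.

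The resolvent identity gives

$$f_P-f_{P'}=\gamma(I-\gamma U')^{-1}(U-U')f_P.$$

The rows of $U-U'$ sum to zero, so we may replace $f_P$ on the right by $f_P-\frac12$. Hence

$$\|f_P-f_{P'}\|\le\tfrac H2\|P-P'\|.\tag{11}$$

If $P_0=\sum_nq_nP_n'$, then $\sum_nq_n(U_n'-U_0)f_0=0$. Therefore

$$\Big\|\sum_nq_nf_{P_n'}-f_0\Big\|=\Big\|\gamma(I-\gamma U_0)^{-1}\sum_nq_n(U_n'-U_0)(f_{P_n'}-f_0)\Big\|\le\tfrac12\sum_nq_n\big(H\|P_n'-P_0\|\big)^2.\tag{12}$$

Taking $P_n'=P_n$ proves (a).

For (b), let $\hat n$ minimize $\rho_n$. Averaging the triangle inequality gives

$$\min\{1,H\kappa_{n,\hat n}\}\le\rho_n+\rho_{\hat n}\le2\rho_n.$$

Call $n$ an outlier if $H\kappa_{n,\hat n}\ge1$. Outliers have $\rho_n\ge1/2$, so their total weight is at most $4\sigma$.

Set $P_n'=P_{\hat n}$ for outliers and $P_n'=P_n$ otherwise, and let $P_0=\sum_nq_nP_n'$. Then $H\|P_0-P_{\hat n}\|\le\rho_{\hat n}$, and so $H\|P_n'-P_0\|\le3\rho_n$ for all $n$.

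For non-outliers, (11) gives $\|f_n-f_0\|\le3\rho_n/2$. For outliers, $\|f_n-f_0\|\le1\le2\rho_n$. Replacing the outliers changes the average of $f$ by at most $4\sigma$, and (12) contributes at most $9\sigma/2$. Thus $\xi=9\sigma$ is valid. ∎

### B Proof of Lemma 3

Let $\pi_0^*$ be optimal for $P_0$, with normalized value $v_0^*$. Put $g=v_0^*-v_0^\pi$ and $Q=\gamma P_0^\pi$. Then $0\le g\le1$, and the Bellman equations give $g\ge Qg$. All hitting times below are taken under $\pi$, which we omit from the notation for $h$.

**Step 1: Stopping sets.** For $t\ge0$, let $u_t$ be the unique solution of the contractive equation

$$u_t=\max\{g-t,\ Qu_t\},$$

and let $B_t=\{s:u_t(s)=g(s)-t\}$. We have $u_0=g$ and $B_0=\mathcal S$. For $t>1$, we have $u_t=0$ and $B_t=\emptyset$.

Under $P_0$, the process $\gamma^iu_t(s_i)$ is a bounded supermartingale, and it is a martingale until $\tau_{B_t}$. Optional stopping gives

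$$u_t(s)=\max_{B\subseteq\mathcal S}\mathbb E_{P_0,\pi,s}\big[\gamma^{\tau_B}\big(g(s_{\tau_B})-t\big)\big],\tag{13}$$

with the maximum attained at $B_t$. Thus $t\mapsto u_t(s)$ is piecewise affine and $1$-Lipschitz. Wherever it is differentiable, its derivative is $-h_0^{B_t}(s)$. Consequently,

$$u_t(s)=\int_t^\infty h_0^{B_{t'}}(s)\,dt'.\tag{14}$$

The function $u_t(s)+t-g(s)$ is nonnegative, continuous, and nondecreasing in $t$. Hence $\iota(s)=\max\{t\ge0:s\in B_t\}$ exists, lies in $[0,1]$, and satisfies $B_t=\{\iota\ge t\}$. It follows that

$$\Pr(Z\ge t\mid n,\ s_0=s)=h_n^{B_t}(s).\tag{15}$$

**Step 2: Proof of (3) and (4).** Average (15) over $n$, integrate over $t\in[0,1]$, and compare with (14) at $t=0$. This gives

$$\big|\mathbb E[Z\mid s_0=s]-g(s)\big|\le\xi.$$

The definition of a reference kernel also gives $\mathcal L^\pi(s)/H\le g(s)+2\xi$ and

$$\sum_s\mu(s)g(s)\le\frac{\eta(\pi_0^*)-\eta(\pi)}H+2\xi\le\frac\varepsilon H+2\xi.$$

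These inequalities imply (3). By (11) and (15), $\beta_n(t)-\beta_m(t)\le\min\{1,H\kappa_{m,n}\}$. Averaging over $m$ proves (4).

**Step 3: A stationary competitor.** Let $\pi_t$ agree with $\pi_0^*$ on $B_t$ and with $\pi$ elsewhere. Let $\mathcal T$ be the normalized Bellman operator of $\pi_t$ under $P_0$, and put $\psi=v_0^\pi+u_t$.

Outside $B_t$, we have $\mathcal T\psi=v_0^\pi+Qu_t=\psi$. Moreover, $\psi\ge v_0^*-t$ everywhere, with equality on $B_t$. On $B_t$, therefore,

$$\mathcal T\psi\ge v_0^*-\gamma t\ge\psi.$$

Iterating $\mathcal T\psi\ge\psi$ gives $v_0^{\pi_t}\ge v_0^\pi+u_t$. Thus every client satisfies

$$v_n^{\pi_t}-v_n^\pi\ge u_t-2e_n.\tag{16}$$

**Step 4: Proof of (5).** If $\pi'$ agrees with $\pi$ outside a set $B$, the strong Markov property gives

$$\frac{\eta(\pi')-\eta(\pi)}H=\sum_nq_n\,\mathbb E_{P_n,\pi,\mu}\big[\gamma^{\tau_B}(v_n^{\pi'}-v_n^\pi)(s_{\tau_B})\big].\tag{17}$$

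Fix $t$, write $\tau=\tau_{B_t}$, and define $\nu_n(s)=\mathbb E_{P_n,\pi,\mu}[\gamma^\tau\mathbf 1\{s_\tau=s\}]$. This measure has total mass $\beta_n(t)$. By (16), (17), and $\varepsilon$-optimality,

$$\sum_{n,s}q_n\nu_n(s)u_t(s)\le\frac\varepsilon H+2\sum_nq_ne_n\beta_n(t).\tag{18}$$

For $t'\ge t$, we have $B_{t'}\subseteq B_t$, and hence

$$\beta_n(t')=\sum_s\nu_n(s)h_n^{B_{t'}}(s)\le\sum_s\nu_n(s)h_0^{B_{t'}}(s)+e_n\beta_n(t).$$

Integrate over $t'\in[t,t+\ell]$, average over $n$, and apply (14) and (18). The result is (5). ∎

### C Proof of Theorem 4

Use the kernel of Lemma 2(b). Put $p=\mu(s)$, $\varepsilon'=\varepsilon/H$, and

$$F(t)=\mathbb E(Z-t)_+,\qquad \Psi(y)=\int_0^1\min\{y,W(\lambda)\}\,d\lambda.$$

The function $\Psi$ is concave and nondecreasing, with $\Psi(0)=0$. For $y\ge\bar\rho$, it equals $\sigma\ge\bar\rho^2$. Thus $\Psi(y)\ge\bar\rho y$ for $y\le\bar\rho$.

We first show that

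$$F(t)\le\varepsilon'+27\Psi(y)\qquad\text{whenever }t\ge0\text{ and }\beta(t)\le y.\tag{19}$$

For $y\ge\bar\rho$, this follows from (3), since $F(t)\le\mathbb EZ\le\varepsilon'+27\sigma$.

Let $y<\bar\rho$. By (4), $\beta_n(t)\le\min\{\beta_n(t),\rho_n\}+\beta(t)$. Therefore

$$\sum_nq_n\rho_n\beta_n(t)\le\int_0^1\sum_{n:\rho_n>\lambda}q_n\min\{\beta_n(t),\rho_n\}\,d\lambda+\bar\rho y\le2\Psi(y).$$

Inequality (5) with $\ell=1$ now gives $F(t)\le\varepsilon'+12\Psi(y)$. This proves (19).

Let $\zeta(y)=\inf\{t\ge0:\beta(t)\le y\}$ be the nonincreasing rearrangement of $Z$, which vanishes for $y\ge1$. Define

$$A(y)=\frac1y\int_0^y\zeta(y')\,dy'=\zeta(y)+\frac{F(\zeta(y))}y.$$

Letting $t\downarrow\zeta(y)$ in (19) gives $F(\zeta(y))\le\varepsilon'+27\Psi(y)$. The function $A$ is locally absolutely continuous and tends to zero at infinity. Almost everywhere, $A'(y)=-F(\zeta(y))/y^2$. Hence

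$$A(p)\le\frac{\varepsilon'}p+27\int_p^\infty\frac{\Psi(y)}{y^2}\,dy=\frac{\varepsilon'}p+27\int_0^1\varphi\big(W(\lambda)/p\big)\,d\lambda,$$

where $\varphi(x)=x$ for $x\le1$ and $\varphi(x)=1+\ln x$ for $x\ge1$. We use the elementary inequalities

$$\varphi(x)\le2\ln(1+x)\quad(x\ge0),\qquad x\le\varphi(x/p)\quad(0\le x\le1).\tag{20}$$

Since $Z\le\zeta(p)+(Z-\zeta(p))_+$, we have $\mathbb E[Z\mid s_0=s]\le A(p)$. Also, $3\xi=27\int_0^1W\le27\int_0^1\varphi(W/p)$. Substitution into (3) gives

$$\mathcal L^\pi(s)/H\le\varepsilon'/p+54\int_0^1\varphi(W/p)\le\varepsilon'/p+108\,\Phi(p).\qquad∎$$

### D Proof of Theorem 5

Write $x=\kappa H$. Apply Lemma 3 to $\pi^*$ with $P_0=\bar P$, $e_n=x/2$, and $\xi=x^2/2$. The function $F(t)=\mathbb E(Z-t)_+$ satisfies $F'=-\beta$ almost everywhere, $F(0)\le\frac32x^2$, and

$$F(t)-F(t+\ell)\le(1+\ell/2)\,x\,\beta(t).\tag{21}$$

Taking $\ell=1$ gives $F\le-\frac32xF'$. Therefore $F(t+\ell)\le F(t)e^{-2\ell/(3x)}$ for every $\ell\ge0$.

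If $x<1$, use (21) again with $\ell=\frac32x\ln(1/x)$ to obtain

$$(1-x)F(t)\le\big(1+\tfrac34x\ln(1/x)\big)x\,\beta(t).$$

Thus $F\le-DxF'$, where

$$D=\min\Big\{\frac32,\ \frac{1+\frac34x\ln(1/x)}{1-x}\Big\}$$

for $x<1$, and $D=3/2$ otherwise. It follows that $F(t)\le\frac32x^2e^{-t/(Dx)}$. Inequality (3) and conditional Jensen's inequality give (6) after rescaling by $H$.

Keep only the term of $s$ in (6), put $p=\mu(s)$, and take $t=DxH\ln_+(x/p)$, where $\ln_+=\max\{\ln,0\}$. This gives

$$\mathcal L^{\pi^*}(s)/H\le\tfrac32x^2+Dx\ln_+(x/p)+\tfrac32x\min\{1,x/p\}.\tag{22}$$

For $x\le1$, (20) bounds the right side by $3x\varphi(x/p)\le6x\ln(1+x/p)$. For $x>1$, the logarithmic bound follows from $\mathcal L^{\pi^*}\le H$.

It remains to prove the middle bound in (7). Let $v=V_I^{\pi^*}/H$, and let $\mathcal T_I$ be the normalized optimality operator of the imaginary MDP. Suppose that $\mathcal T_Iv(s)>v(s)+x$ at some state $s$. Change $\pi^*$ only at $s$, to a greedy action. By policy improvement, the normalized imaginary value at $s$ rises by more than $x=2e_n$. Every client's value at $s$ therefore rises strictly. Since $\mu(s)>0$, identity (17) with $B=\{s\}$ contradicts optimality.

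Thus $\mathcal T_Iv\le v+x$, and iteration gives $V_I^{\pi_I^*}/H\le v+Hx$. Hence

$$\mathcal L^{\pi^*}\le H(Hx+2\xi)=(1+\kappa)\kappa H^3.\qquad∎$$

### E Proof of Lemma 7

The kernels differ only at $o$ and the states $y_j$. There, client $n$ stays with probability at least $1-k_n$, which gives $\kappa_{m,n}\le2\max\{k_m,k_n\}$.

Suppose all rates equal $k$. At $y_j$, the mean kernel sends $k/2$ to each of $y_j^\pm$, so its distance from every client is $k$. At $o$, every kernel stays with probability at least $1-k/2$, so the distance is at most $k$.

Solving the Bellman equation at $y_j$ gives

$$v_n^\pi(y_j)=r_j+\theta b_nz_{n,j}.$$

By the mirror symmetry, both the average and the imaginary normalized values of $y_j$ equal $r_j$. The transitions out of each $x_j$ are common to all clients. Hence $\bar V^\pi=V_I^\pi$ at every $x_j$, and go is strictly optimal in the imaginary MDP for $j<L$. At $x_0$, the difference in average value between always going and always stopping is the right side of (10).

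It remains to identify $\pi^*$. Up to a term independent of $\pi$,

$$\eta(\pi)/H=\sum_n\sum_{j<L}\big(q_n\mu(x_j)+w_{n,j}\big)v_n^\pi(x_j).$$

Let $\pi$ be deterministic, and let $x_i,\dots,x_{l-1}$ be a maximal run of states at which it goes. For $i\le j<l$,

$$v_n^\pi(x_j)-v_n^{\rm stop}(x_j)=\sum_{j'=j}^{l-1}\gamma^{j'-j+1}a_{j'}-\gamma\theta b_n\big(z_{n,j}-\gamma^{l-j}z_{n,l}\big).\tag{23}$$

Multiply by $q_n\mu(x_j)+w_{n,j}$ and sum over $n$ and $j$. The sign terms multiplied by $q_n\mu(x_j)$ cancel within mirror pairs. By (8), the run changes $\eta/H$ by at most

$$\gamma\sum_{j=i}^{l-1}M_ja_j-\gamma\theta\sum_{j=i}^{l-1}\sum_nw_{n,j}b_n\big(1-\gamma^{l-j}z_{n,l}\big).$$

This is negative by (9). Thus every deterministic policy that goes somewhere is strictly worse than always stopping.

A trajectory visits each $x_j$ at most once. Therefore $\eta$ is multi-affine in the probabilities of going, and the same conclusion holds for stochastic policies. ∎

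### F Proof of Theorem 8

Give all clients in group $i$ the rate $d_i/(6H)$. By Lemma 7, their radii are at most $(d_i+\bar d)/3\le d_i$, and $H\kappa_2\le2\bar d/3$. Since $\gamma\ge1/2$, they also satisfy $b_n\ge d_i/13$.

Put $c_0=1/208$. Partition $[0,c_0\bar d)$ into consecutive intervals $J_i$ of lengths $c_0q_id_i$, in nonincreasing order of $d_i$. Define $K(\omega)=d_i$ on $J_i$ and $K=0$ beyond these intervals. Then

$$\{\omega\ge0:K(\omega)>\lambda\}=[0,c_0W(\lambda)).$$

Let $I_j=[(2^j-1)p,(2^{j+1}-1)p)$, and let $L$ be the number of these intervals that meet $[0,c_0\bar d)$. Since $p\ge\bar de^{-H}$, we have $2^{L-1}<1+c_0e^H\le e^H$. Hence $L\le2H$, and $\gamma^L\ge1/16$ because $\gamma^H\ge1/4$.

For each $(i,j)$ with $|J_i\cap I_j|>0$, create a mirror pair in group $i$. Each member has weight $|J_i\cap I_j|/(2c_0d_i)$. The first member has sign $+1$ at level $j$, sign $-1$ at all other levels, and arrival mass $|J_i\cap I_j|$ at level $j$. All other arrival masses of the pair are zero. Group $i$ has total weight $q_i$, and (8) holds because $b_n/8\ge2c_0d_i$.

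Set $\theta=1/4$ and $\Lambda_j=\sum_nw_{n,j}b_n$. Then

$$\Lambda_j\ge\frac1{13}\int_{I_j}K>0,\qquad M_j\le2p+(2^{j+1}-1)p\le3\cdot2^jp.$$

Let $\hat a_j=\Lambda_j/(12\cdot2^jp)$. Obtain $a_j\le\hat a_j$ by a common rescaling such that $\sum_ja_j=\min\{1/2,\sum_j\hat a_j\}$. Then $M_ja_j\le\theta\Lambda_j$. A client arriving at level $j$ has sign $-1$ at every later level, so (9) holds term by term.

Since $p+\omega\ge2^jp$ on $I_j$,

$$\sum_j\hat a_j\ge\frac1{156}\int_0^\infty\frac{K(\omega)}{p+\omega}\,d\omega=\frac1{156}\int_0^1\ln\Big(1+\frac{c_0W(\lambda)}p\Big)d\lambda\ge\frac{c_0}{156}\Phi(p).$$

By (10), $\Delta(x_0)\ge\frac H{16}\min\{\frac12,\frac{c_0}{156}\Phi(p)\}$. ∎

### G Proof of Theorem 9

The upper bounds follow from (7) and (22). For the lower bounds, give every client the rate $\kappa$, so that $\kappa_\infty\le\kappa$. Write $b=b(\kappa)$, and note that $b\ge\min\{1,\kappa H\}/3$. All increments will equal a common value $a$.

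The *alternating system* has clients $n\in\{0,1\}$ of weight $1/2$, with $z_{n,j}=(-1)^{n+j}$. Level $j$ receives arrival mass $w_j$ from client $j\bmod2$. Condition (8) holds if $\sum_jw_j\le b/16$. All terms on the right of (9) are nonnegative. Keeping only the term $j=l-1$ shows that (9) follows from

$$a\sum_{j<l}M_j<\theta b(1+\gamma)w_{l-1}\qquad(1\le l\le L).\tag{24}$$

**Part (a).** Use the alternating system with $\theta=1/4$. The estimates below use only $\mu(x_j)\le p$ and $\mu(o)\ge1/4$.

If $p\le b/16$, take

$$L=\min\Big\{\Big\lfloor\log_2\Big(1+\frac b{16p}\Big)\Big\rfloor,\ \lceil H\rceil\Big\},\qquad w_j=2^jp,\qquad a=\min\Big\{\frac b{24},\frac1{2L}\Big\}.$$

Then $\sum_jw_j\le b/16$ and $M_j\le3\cdot2^jp$. Thus $\sum_{j<l}M_j<6w_{l-1}$, and (24) holds. We obtain

$$\Delta(x_0)\ge\frac H{16}\min\Big\{\frac{Lb}{24},\frac12\Big\},\qquad L\ge\min\Big\{\frac{\ln(1+b/p)}{32},H\Big\}.$$

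If $p>b/16$, take $L=1$, $w_0=b/16$, and $a=b^2/(128p)\le1/8$. Then $M_0\le2p$, condition (24) holds, and

$$\Delta(x_0)\ge\frac{Hb^2}{256p}\ge\frac{Hb}{256}\ln(1+b/p).$$

In both cases, $\Delta(x_0)\ge cH\min\{1,bH,b\ln(1+b/p)\}$. For $\kappa H\le1$, substitute $b\ge\kappa H/3$. For $\kappa H>1$, the inequality $b\ge1/3$ gives $\Delta(x_0)\ge cH$.

Suppose $1/p=S\ge16$ is an integer. Then $L\le S/16$, so there are $4(L+1)\le S/2$ non-hub states. Replace the hub by enough identical copies to obtain $S$ states, and take $\mu$ uniform. The argument is unchanged.

**Part (b).** The assumptions imply $\kappa H\to0$, so $b\sim\kappa H$. Fix $R>1$ and put

$$w_j=2p(R^{j+1}-R^j),\qquad L_{\max}=\Big\lfloor\log_R\frac b{32p}\Big\rfloor\sim\frac\Gamma{\ln R}.$$

For $L\le L_{\max}$, we have $\sum_{j<L}w_j\le b/16$ and

$$M_j\le2pR^{j+1}=\frac{w_j}{1-1/R}.$$

In both cases below, $Lb\to0$ and $a\le b$. We may therefore take $\theta=(1-Lb)/2$, which tends to $1/2$.

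*Case $\Gamma/H\to0$.* Take $L=L_{\max}$, so that $\gamma^L\to1$. For each level $j<L$, create a mirror pair whose members have weight $w_j/(2\sum_{i<L}w_i)$. Its first member has sign $+1$ only at level $j$ and supplies the arrival mass $w_j$ there. Condition (8) holds. Put $a=2\theta b\gamma^L(1-1/R)$. For $j<l\le L$,

$$M_ja\le2\theta b\gamma^Lw_j<\theta bw_j(1+\gamma^{l-j}),$$

which proves (9). Hence

$$\Delta(x_0)\ge H\gamma^LLa=(1+o(1))\,\kappa H^2\Gamma\,\frac{1-1/R}{\ln R}.$$

Letting $R\downarrow1$ proves the first asymptotic formula.

*Case $\Gamma/H\to\infty$.* Use the alternating system with $L=\lceil RH\rceil$, which is eventually at most $L_{\max}$. Since $\sum_{j<l}M_j<w_{l-1}/(1-1/R)^2$, condition (24) holds with $a=\theta b(1+\gamma)(1-1/R)^2$. Thus

$$\Delta(x_0)=H^2a\gamma(1-\gamma^L)=(1+o(1))\,\kappa H^3(1-1/R)^2(1-e^{-R}).$$

Letting $R\to\infty$ proves the second formula. ∎

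### H Proofs for Section 5

**Proof of Corollary 10.** By (11), $\|\bar V^\pi-V_I^\pi\|\le\kappa_1H^2/2$ for every $\pi$. Hence

$$\max_\pi\bar V^\pi(s)\le\bar V^{\pi_I^*}(s)+\kappa_1H^2.$$

Since $\eta(\pi_I^*)\le\eta(\pi^*)$, it follows that $\sum_s\mu(s)\mathcal L^{\pi^*}(s)\le\kappa_1H^2$. The losses lie in $[0,H]$, which proves the upper bound.

For the lower bound, put $\alpha=\min\{p,\kappa H/2\}$. Apply Theorem 8 with weight $\alpha$ on radius $1$ and weight $1-\alpha$ on radius $\alpha$. Here $\bar d\le2\alpha$, so its hypotheses hold and $\kappa_2\le\kappa$. Since $W(\lambda)\ge\alpha$ for $\lambda<1$,

$$\Phi(p)\ge\ln(1+\alpha/p)\ge\frac{\alpha}{2p}\ge\frac14\min\{1,\kappa H/p\}.\qquad∎$$

**Proof of Proposition 12.** The case $\kappa_1=0$ is a single MDP, so assume $\kappa_1>0$. The claim about the weight is Markov's inequality.

Each selected kernel is within $4\kappa_1$ of the mean selected kernel. Theorem 5 therefore bounds the loss of $\pi_{\mathcal C}$ for the selected population by $24\kappa_1H^2\ln(1+4\kappa_1H/\mu(s))$.

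Let $\bar V_{\mathcal C}^\pi$ be the average value over the selected clients. By (11), every policy satisfies

$$\|\bar V_{\mathcal C}^\pi-\bar V^\pi\|\le\|\bar V_{\mathcal C}^\pi-V_I^\pi\|+\|V_I^\pi-\bar V^\pi\|\le\tfrac32\kappa_1H^2.$$

Passing to the full population therefore adds at most $3\kappa_1H^2$ to the loss. The same estimate gives $\eta(\pi^*)-\eta(\pi_{\mathcal C})\le3\kappa_1H^2$. ∎

**Proof of Proposition 13.** Use the alternating system of Appendix G with

$$\theta=\tfrac14,\qquad L=\lceil H\rceil,\qquad w_j=p=\frac b{16L}\ge\frac\kappa{96},\qquad a=\min\Big\{\frac b8,\frac1{2L}\Big\}.$$

Give every non-hub state initial mass $p$. These masses sum to $4(L+1)p\le1/2$, and $\sum_jw_j=b/16$.

Start from the policy that always stops. By (23), switching to go at a single state changes $\eta/H$ by

$$\gamma p\big(2a-\theta b(1+\gamma)\big)<0.$$

Since $\eta$ is multi-affine, all its partial derivatives with respect to the probabilities of going are negative at this policy. It is therefore a local maximizer. Its loss at $x_0$ is at least

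$$H\gamma^LLa\ge\frac H{16}\min\Big\{\frac{\kappa H^2}{24},\frac12\Big\}.$$

The bound for global maximizers follows from (7). ∎
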